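# Which parameter changes between constraints and penalizers occur in least squares restoration

Claude

*Autonomous unpublished manuscript*

## Summary

Under the assumptions of Ciak's thesis [4], a constraint $\|Lx\|\le\tau$ and a penalizer $\lambda\|Lx\|$ give the same minimizers when $\lambda=g(\tau)$. The thesis proves that $g$ is continuous and strictly decreasing, and shows that it need not be differentiable or convex. We ask how much more is true for the data term $\frac12|Ax-b|^2$. We work with $f=g^{-1}$.

There is a sharp threshold. Consider a box $[\lambda_-,\lambda_+]\times[\tau_-,\tau_+]$ in the open positive quadrant. If
$$(\lambda_+-\lambda_-)(\tau_+-\tau_-)\le 2\lambda_-\tau_-,$$
then every decreasing bijection between its sides is a uniform limit of functions $f$ from standard total variation denoising on rectangles. For every other box this fails, even if all matrices and all norms are admitted. We also show that $f$ is always convex up to a dilation by $\sqrt2$, and that this factor is optimal.

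Two further results concern the whole curve. If the norm may be asymmetric, the possible $f$ are exactly the bi-Lipschitz solutions of two explicit differential inequalities, and all of them occur in dimension two. For symmetric norms no fixed dimension suffices, but every $f$ is a uniform limit of curves of total variation denoising on finite subsets of $\mathbb Z^3$.

## 1 Introduction and overview

### 1.1 Definitions, notations and conventions

The Euclidean norm is written $|\cdot|$. An **asymmetric norm** is a finite, convex, positively homogeneous function that is positive away from $0$. It is a **norm** if it is also even.

A **model** consists of matrices $A,L$ with $n$ columns, a vector $b$ and an asymmetric norm $\gamma$. We require that $\mathcal N(A)\cap\mathcal N(L)=\{0\}$ and that no minimizer of $|Ax-b|$ lies in $\mathcal N(L)$. Put
$$P_\lambda(x)=\tfrac12|Ax-b|^2+\lambda\gamma(Lx),\qquad V(\lambda)=\min_xP_\lambda(x).$$
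The **curve** of the model is $f(\lambda)=\gamma(Lx)$, where $x$ is any minimizer of $P_\lambda$ and $\lambda>0$. We extend it continuously to $\lambda=0$. If $\gamma$ is a norm, $f$ is called a **norm curve**. A model is **reduced** if $A=L=I$.

For a finite set $\Omega\subset\mathbb Z^m$, let $(\nabla x)_k\in\mathbb R^m$ have $i$-th entry $x_{k+e_i}-x_k$ if $k+e_i\in\Omega$, and $0$ otherwise. **TV denoising on $\Omega$** is the model with $A=I$ and penalizer
$$\mathrm{TV}(x)=\sum_{k\in\Omega}|(\nabla x)_k|.$$
On rectangles in $\mathbb Z^2$ this is the usual isotropic discretization of the Rudin–Osher–Fatemi model [10].

A **window** is a box $[\lambda_-,\lambda_+]\times[\tau_-,\tau_+]$ with $0<\lambda_-<\lambda_+$ and $0<\tau_-<\tau_+$. It is **small** if
$$(\lambda_+-\lambda_-)(\tau_+-\tau_-)\le2\lambda_-\tau_-. \tag{1}$$
A **profile** in the window is a decreasing bijection $\varphi:[\lambda_-,\lambda_+]\to[\tau_-,\tau_+]$.

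### 1.2 Motivation from image processing

Prior knowledge about an image often comes as a bound $\tau$ on its total variation, whereas many algorithms need a weight $\lambda$. Ciak, Shafei and Steidl [5] and Ciak [4, Theorem 4.4.6] proved that the two parameters are related by a bijection $g$. For our models with a norm, $g$ is the inverse of $f$ on the interval where $f$ is positive.

The thesis ends its study of $g$ with continuity and monotonicity [4, Corollary 4.4.7] and a counterexample to differentiability and convexity [4, Remark 4.4.8]. The counterexample uses a specially designed data term $\Phi$. With that freedom every decreasing bijection $g:[0,c]\to[0,d]$ occurs: take $n=1$, extend $g$ to a decreasing bijection of $\mathbb R$, and let $\Phi'=-g$. We therefore fix the least squares data term.

In this case several necessary conditions are known.

- Derksen [6] studies the graph of $f$ as the Pareto sub-frontier. He obtains Lipschitz continuity and the area formulas of Lemma 2.2.
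- Van den Berg and Friedlander [1] show that the residual norm is convex in $\tau$.
- Chambolle [3] shows that the residual norm divided by $\lambda$ is nonincreasing.

Solution paths and their parametrizations are studied further in [2] and, for the constrained lasso, in [11]. Non-monotone jump sets for TV denoising on graphs appear in [7]. To our knowledge, the converse question of which functions occur has not been answered.

### 1.3 Contributions

**A sharp threshold.** In a small window, the profiles that are restrictions of norm curves are exactly the bi-Lipschitz ones (Theorem 4.2). Moreover, TV denoising on rectangles approximates every profile (Theorem 5.1). Thus, inside a small window, monotonicity cannot be supplemented by any property that survives uniform limits. In every other window it can, by an explicit three-point inequality (Lemma 4.1).

**The exact defect of convexity.** Every norm curve is convex up to a dilation by $\sqrt2$ (Theorem 4.3). No smaller factor works, even for TV denoising on rectangles (Corollary 5.2).

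**A complete description for asymmetric norms.** Theorem 3.1 shows that the known necessary conditions, together with their dual counterpart, are sufficient.

**Universality of TV denoising.** The curves of TV denoising on finite, not necessarily connected, subsets of $\mathbb Z^3$ are uniformly dense among all norm curves (Theorem 5.3).

We do not obtain a closed-form description of entire norm curves. We also leave open whether Theorem 5.3 holds in $\mathbb Z^2$.

### 1.4 Overview

Section 2 collects tools. Section 3 treats asymmetric norms, and Section 4 studies the effect of symmetry. Section 5 contains the two constructions for total variation. Three computations are deferred to the Appendix.

## 2 Assisting theory

The facts in this section are standard or known from the works cited above. We include short proofs because asymmetric norms are allowed.

**Lemma 2.1.** *Every curve is well defined and is the curve of a reduced model of dimension at most $n$. The reduction preserves symmetry of $\gamma$ and changes $V$ only by a constant.*

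*Proof.* For $\xi\in\mathcal R(A)$ put $J(\xi)=\min\{\gamma(Lx):Ax=\xi\}$. The minimum exists because $\mathcal N(A)\cap\mathcal N(L)=\{0\}$. The function $J$ is convex and positively homogeneous. It is invariant under translations in $A\mathcal N(L)$ and vanishes exactly there.

Hence $J$ is an asymmetric norm on $\mathcal R(A)\cap(A\mathcal N(L))^\perp$, and it is even if $\gamma$ is. The quadratic term splits orthogonally, so we may restrict to this subspace and replace $b$ by its projection, which is nonzero. ∎

For a function $f$ that vanishes for large arguments we write
$$a(\lambda)=2\int_\lambda^\infty f,\qquad r(\lambda)=2\int_0^\lambda f-2\lambda f(\lambda). \tag{2}$$

**Lemma 2.2.** *In a reduced model let $x_\lambda$ minimize $P_\lambda$, and put $y_\lambda=b-x_\lambda$. For $\lambda,\mu\ge0$ the following hold.*

1. *$\langle x_\lambda,y_\mu\rangle\le\mu f(\lambda)$, with equality for $\mu=\lambda$. If $\gamma$ is a norm, then also $\langle x_\lambda,y_\mu\rangle\ge-\mu f(\lambda)$.*
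2. *$|x_\lambda-x_\mu|^2\le(\mu-\lambda)(f(\lambda)-f(\mu))$.*
3. *The path $x$ and the curve $f$ are Lipschitz, and $f$ is nonincreasing. There is $d\in(0,\infty)$ such that $f(\lambda)=0$ exactly for $\lambda\ge d$.*
4. *Almost everywhere, $\langle x',x\rangle=-f$, $\langle x',y\rangle=\lambda f'$ and $|x'|^2\le-f'$.*
5. *$|x_\lambda|^2=a(\lambda)$, $|y_\lambda|^2=r(\lambda)$ and $V'=f$.*

*Proof.* Optimality means $\langle y_\mu,\cdot\rangle\le\mu\gamma$ with equality at $x_\mu$. Evaluating at $\pm x_\lambda$ gives 1. Expanding $|x_\lambda-x_\mu|^2=\langle x_\lambda-x_\mu,y_\mu-y_\lambda\rangle$ gives 2.

Since $\gamma$ is Lipschitz, 2 implies the first assertion of 3. Moreover, $x_\lambda=0$ if and only if $\langle b,\cdot\rangle\le\lambda\gamma$, which gives $d$.

By 1, the functions $\mu\mapsto\langle x_\lambda,y_\mu\rangle-\mu f(\lambda)$ and $\mu\mapsto\langle x_\mu,y_\lambda\rangle-\lambda f(\mu)$ are maximal at $\mu=\lambda$. Differentiating gives the identities in 4, and 2 gives the inequality. Integrating with $x_d=0$ and $y_0=0$ gives the first two formulas of 5. Finally, $V=\frac12r+\lambda f=\int_0^\lambda f$. ∎

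**Lemma 2.3.** *Consider a model with $A=I$, and put $J=\gamma(L\,\cdot)$.*

1. *If $\langle y,\cdot\rangle\le\lambda J$, then $V(\lambda)\ge\langle y,b\rangle-\frac12|y|^2$, with equality for the optimal residual. Equivalently, for every $x$,*
$$P_\lambda(x)-V(\lambda)\le\lambda J(x)-\langle y,x\rangle+\tfrac12|x+y-b|^2 .$$
2. *Let $\mu_1<\lambda<\mu_2$. If $P_{\mu_i}(x)\le V(\mu_i)+\eta$ for $i=1,2$, then $|f(\lambda)-J(x)|\le\eta/\min_i|\lambda-\mu_i|$.*
3. *Let $V_\nu,f_\nu$ belong to further models, and let $c_\nu>0$. If $c_\nu V_\nu\to V$ pointwise on $(0,\infty)$ and $c_\nu f_\nu(0)\to f(0)$, then $c_\nu f_\nu\to f$ uniformly on $[0,\infty)$.*

*Proof.* For 1, replace $\lambda J$ by $\langle y,\cdot\rangle$ and minimize.

For 2, let $x_\lambda$ minimize $P_\lambda$. Adding $P_{\mu_i}(x)\le P_{\mu_i}(x_\lambda)+\eta$ and $P_\lambda(x_\lambda)\le P_\lambda(x)$ gives $(\mu_i-\lambda)(J(x)-f(\lambda))\le\eta$.

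For 3, pointwise convergence of differentiable concave functions to a differentiable limit implies convergence of the derivatives. Thus $c_\nu f_\nu\to f$ pointwise. The convergence is uniform because these functions are nonnegative and nonincreasing, while $f$ is continuous and eventually zero. ∎

## 3 The curves of asymmetric norms

In this section we describe all curves when $\gamma$ need not be even.

**Theorem 3.1.** *Let $0<d<\infty$, and let $f$ be positive on $[0,d)$ and zero on $[d,\infty)$. The following are equivalent.*

1. *$f$ is the curve of a model.*
2. *$f$ is bi-Lipschitz on $[0,d]$ and, with $a,r$ from (2),*
$$\frac{f(\lambda)^2}{a(\lambda)}\le-f'(\lambda)\le\frac{r(\lambda)}{\lambda^2}\qquad\text{for almost all }\lambda\in(0,d). \tag{3}$$
3. *$f$ is the curve of a reduced model on $\mathbb R^2$.*

The upper bound in (3) is the differential form of the results of [1, 3], and the lower bound is its dual. For the converse, note that $f$ prescribes the three side lengths of the triangle $0,x_\lambda,b$. We draw all these triangles in one half-plane. We then recover $\gamma$ from its subgradients, as in Rockafellar's theorem on cyclic monotonicity [9, Theorem 24.8].

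*Proof.* "1 ⇒ 2": By Lemma 2.1 we may assume that the model is reduced. Lemma 2.2 and the Cauchy–Schwarz inequality give
$$f^2\le a\cdot(-f'),\qquad \lambda^2f'^2\le r\cdot(-f'),$$
which is (3). The function $f$ is Lipschitz. Its inverse is Lipschitz because $f^2/a\ge\min_{|\xi|=1}\gamma(\xi)^2>0$.

"2 ⇒ 3": The number $\beta^2=a+r+2\lambda f=2\int_0^df$ does not depend on $\lambda$. By (3) and continuity, $w=\sqrt{ar-\lambda^2f^2}$ is real. For $\lambda\in(0,d)$ put
$$b=(\beta,0),\qquad x_\lambda=\tfrac1\beta(a+\lambda f,\;w),\qquad y_\lambda=\tfrac1\beta(r+\lambda f,\;-w),\qquad p_\lambda=\frac{y_\lambda}{\lambda}.$$
Then $x+y=b$, $|x|^2=a$, $|y|^2=r$ and $\langle x,y\rangle=\lambda f$.

Let $x_\lambda$ and $y_\lambda$ have polar angles $\theta(\lambda)$ and $-\psi(\lambda)$, where $\theta,\psi\in[0,\pi/2)$. By Detail 1, almost everywhere
$$(\beta\cos\theta)'=\frac{\lambda}{\sqrt a}\Big(f'+\frac{f^2}a\Big),\qquad(\beta\cos\psi)'=\frac f{\sqrt r}\Big(1+\frac{\lambda^2f'}r\Big),\qquad(|p|^2)'=-\frac2\lambda\Big(f'+\frac r{\lambda^2}\Big). \tag{4}$$
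Hence $\theta$ is nondecreasing, while $\psi$ and $|p|$ are nonincreasing.

If $w$ vanishes at a point of $(0,d)$, then $\theta=0$ to its left and $\psi=0$ to its right. So either $w\equiv0$ or $w>0$ throughout. In both cases $x$ and $p$ are locally Lipschitz on $(0,d)$.

From $\langle x,x'\rangle=a'/2=-f$ we obtain
$$\langle x,p'\rangle=-\frac{\langle x,x'\rangle}\lambda-\frac{\langle x,y\rangle}{\lambda^2}=0 .$$
Thus $p'=\sigma\cdot(-\sin\theta,\cos\theta)$ for a scalar function $\sigma$, and
$$\langle p,p'\rangle=-\sigma|p|\sin(\theta+\psi). \tag{5}$$
If $w>0$, this gives $\sigma\ge0$. If $w\equiv0$, then $p$ stays on the first axis and $\sigma=0$. Consequently
$$\frac{d}{d\mu}\langle x_\lambda,p_\mu\rangle=|x_\lambda|\,\sigma(\mu)\sin\big(\theta(\lambda)-\theta(\mu)\big)$$
is nonnegative for $\mu<\lambda$ and nonpositive for $\mu>\lambda$. Therefore
$$\langle x_\lambda,p_\mu\rangle\le\langle x_\lambda,p_\lambda\rangle=f(\lambda)\qquad\text{for all }\lambda,\mu\in(0,d). \tag{6}$$

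Choose $\varepsilon,C>0$ with $\varepsilon^2\le-f'\le C$ almost everywhere on $(0,d)$. Then $r\le C\lambda^2$ and $\varepsilon^2a\le f^2$. That is, $p$ is bounded and $\varepsilon|x_\lambda|\le f(\lambda)$. Define the asymmetric norm
$$\gamma(\xi)=\max\Big\{\varepsilon|\xi|,\ \sup_{0<\mu<d}\langle\xi,p_\mu\rangle\Big\}. \tag{7}$$
By (6), $\gamma(x_\lambda)=f(\lambda)$ and $p_\lambda\in\partial\gamma(x_\lambda)$. Since $x_\lambda+\lambda p_\lambda=b$, the point $x_\lambda$ minimizes $P_\lambda$. The curve of this model equals $f$ on $(0,d)$, and hence everywhere by continuity and monotonicity.

"3 ⇒ 1" is trivial. ∎

## 4 The curves of norms

We first derive an inequality that needs symmetry. We then show that it detects exactly the windows in which symmetry matters, and use it to bound the failure of convexity.

### 4.1 A three-point inequality and the threshold

**Lemma 4.1.** *Let $f$ be a norm curve, let $0\le\lambda_1<\lambda_2<\lambda_3$, and put $\tau_i=f(\lambda_i)$. Then*
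$$(\lambda_2-\lambda_1)(\tau_2-\tau_3)-2\lambda_1\tau_3\le\sqrt{(\lambda_2-\lambda_1)(\tau_1-\tau_2)(\lambda_3-\lambda_2)(\tau_2-\tau_3)}. \tag{8}$$

Without the term $2\lambda_1\tau_3$, inequality (8) would say that $f$ is convex.

*Proof.* Reduce the model and write $x_i,y_i$ for $x_{\lambda_i},y_{\lambda_i}$. By part 1 of Lemma 2.2,
$$\langle x_1-x_2,x_2-x_3\rangle=\langle y_2-y_1,x_2-x_3\rangle\ge\lambda_2\tau_2-\lambda_2\tau_3-\lambda_1\tau_2-\lambda_1\tau_3 .$$
Symmetry is used for the last term. The right-hand side is the left-hand side of (8). Now apply the Cauchy–Schwarz inequality and part 2 of Lemma 2.2. ∎

**Theorem 4.2.**

1. *In any window, a profile is the restriction of a curve if and only if it is bi-Lipschitz.*
2. *In a small window, every bi-Lipschitz profile is the restriction of the curve of a reduced model on $\mathbb R^2$ whose $\gamma$ is a norm.*
3. *In a window that is not small, some piecewise affine profile is not even a pointwise limit of norm curves.*

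Part 2 strengthens the counterexample of [4] considerably. Already for denoising two pixels with a suitable norm, $g$ can fail to be differentiable on a dense subset of an interval.

*Proof.* 1. Necessity follows from Theorem 3.1. Conversely, extend a bi-Lipschitz profile continuously to a function $f$ with slope $-T$ on $[0,\lambda_-]$ and slope $-1/T$ on $[\lambda_+,d]$, where $d=\lambda_++T\tau_-$. By Detail 2, $f$ satisfies (3) for large $T$. The upper bound is attained on the first piece and the lower bound on the last piece. Theorem 3.1 applies.

2\. Apply the construction of Theorem 3.1 to this $f$, and put $u_\lambda=x_\lambda/f(\lambda)$. It suffices to prove
$$\langle u_\lambda,p_\mu\rangle\ge-1\qquad\text{for all }\lambda,\mu\in(0,d). \tag{9}$$
Indeed, we can then replace $\langle\xi,p_\mu\rangle$ by its absolute value in (7) without changing $\gamma(x_\lambda)$.

By (4) and (5), $p$ is constant on $(0,\lambda_-]$. On $[\lambda_+,d)$ both $\theta$ and $|u|^2=a/f^2=T$ are constant, so $u$ is constant there. We may thus assume $\mu\ge\lambda_-$ and $\lambda\le\lambda_+$.

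If $\mu\ge\lambda$, the angle between $u_\lambda$ and $p_\mu$ is at most $\theta(\lambda)+\psi(\lambda)$. This angle is acute because $\langle x_\lambda,y_\lambda\rangle>0$, and (9) follows.

If $\lambda_-\le\mu<\lambda\le\lambda_+$, then
$$\langle x_\lambda,y_\mu\rangle=\lambda f(\lambda)+\langle x_\lambda,x_\lambda-x_\mu\rangle\ge\lambda f(\lambda)+\tfrac12\big(a(\lambda)-a(\mu)\big)=\mu f(\lambda)-\int_\mu^\lambda\big(f(s)-f(\lambda)\big)\,ds .$$
By (1), the integral is at most $2\lambda_-\tau_-\le2\mu f(\lambda)$. This proves (9).

3\. Take the piecewise affine profile with a single break at $(\lambda_+-\eta,\tau_+-\eta)$. Insert this point and the two endpoints into (8). As $\eta\to0$, the right-hand side tends to $0$. The left-hand side tends to $(\lambda_+-\lambda_-)(\tau_+-\tau_-)-2\lambda_-\tau_->0$. So (8) fails for small $\eta$, whereas it holds for every pointwise limit of norm curves. ∎

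### 4.2 Convexity up to a dilation

**Theorem 4.3.** *With $C=\sqrt2$, every norm curve satisfies*
$$f\big(C(\vartheta\lambda+(1-\vartheta)\mu)\big)\le C\big(\vartheta f(\lambda)+(1-\vartheta)f(\mu)\big)\qquad(\lambda,\mu\ge0,\ 0\le\vartheta\le1). \tag{10}$$

Convexity is the case $C=1$, and monotonicity alone gives $C=2$.

*Proof.* We may assume $\lambda_1:=\lambda<\mu=:\lambda_3$ and $0<\vartheta<1$. Let $\bar\lambda$ and $\bar\tau$ be the two convex combinations in (10). If $f(\bar\lambda)\le\bar\tau$, monotonicity finishes the proof.

Otherwise $\bar\lambda,\bar\tau>0$, and there is $\rho\in(0,1)$ such that $(\lambda_2,\tau_2)=(\bar\lambda,\bar\tau)/\rho$ lies on the graph of $f$. By monotonicity it suffices to show $\rho\ge1/\sqrt2$. Put $\tau_i=f(\lambda_i)$. Since $\lambda_2>\lambda_1$ and $\tau_2>\tau_3$, we can write
$$\lambda_1=(1-\alpha)\lambda_2,\qquad\tau_3=(1-\alpha')\tau_2,\qquad\tau_1=(1+\beta)\tau_2,\qquad\lambda_3=(1+\beta')\lambda_2$$
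with $\alpha,\alpha'\in(0,1]$ and $\beta,\beta'\ge0$. Put $s=\sqrt{\alpha\alpha'}$ and $t=\sqrt{\beta\beta'}$.

Collinearity of $(\lambda_1,\tau_1)$, $(\bar\lambda,\bar\tau)$ and $(\lambda_3,\tau_3)$ reads
$$(1-\rho)(\alpha+\alpha'+\beta+\beta')=s^2-t^2 .$$
The second factor on the left is at least $2(s+t)$, so $2(1-\rho)\le s-t$.

Dividing (8) by $\lambda_2\tau_2$ gives
$$s(s-t)\le2(1-\alpha)(1-\alpha')\le2(1-s)^2 .$$
Hence
$$2(1-\rho)\le\min\Big\{s,\ \frac{2(1-s)^2}s\Big\}\le2-\sqrt2 .$$
The last step holds because, on $(0,1]$, the first term increases, the second decreases, and they agree at $s=2-\sqrt2$. ∎

### 4.3 No fixed dimension suffices

In contrast to Theorem 3.1, entire norm curves cannot all be produced in the plane.

**Proposition 4.4.** *For every $k$ there is a norm curve that is not the curve of any model with a norm and $n<k$.*

*Proof.* Take the reduced model with $b=(1,\dots,1)\in\mathbb R^k$ and $\gamma(x)=\sum_iT^{-2i}|x_i|$. Its minimizer has entries $\max\{0,1-\lambda T^{-2i}\}$. Put $\lambda_j=T^{2j+1}$ for $0\le j<k$. Then $a(\lambda_j)\to k-j$ as $T\to\infty$, and $\lambda_if(\lambda_j)\le k/T$ for $i\le j$.

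Consider any reduced model with a norm and the same curve. By Lemma 2.2, for $i\le j$,
$$\big|\langle x_{\lambda_j},x_{\lambda_i}\rangle-a(\lambda_j)\big|=\big|\langle x_{\lambda_j},y_{\lambda_j}-y_{\lambda_i}\rangle\big|\le2k/T .$$
For large $T$, the Gram matrix of the $x_{\lambda_j}$ is therefore close to the invertible matrix $(k-\max\{i,j\})_{i,j}$. These $k$ vectors are thus linearly independent, and Lemma 2.1 gives $n\ge k$. ∎

## 5 The curves of total variation denoising

The norms above were made to order. We now fix the penalizer and vary only the image and its domain. The first subsection treats rectangles, and the second treats volumes.

### 5.1 Rectangular images

**Theorem 5.1.** *Let $\varphi$ be a profile in a small window, and let $\eta>0$. There are a rectangle $\Omega\subset\mathbb Z^2$ and an image $b$ whose TV denoising curve satisfies $|f-\varphi|\le\eta$ on $[\lambda_-,\lambda_+]$.*

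The image is a faint staircase plus a pattern of the form $\nabla^*\zeta$ with a bounded field $\zeta$, that is, an oscillating pattern in the sense of Meyer [8]. The pattern makes a zigzag shape nearly optimal for each step up to a prescribed value of $\lambda$. Beyond that value the straight shape is nearly optimal. Condition (1) is what keeps the required dual field admissible.

*Proof.* **1. Parameters.** Put $S=\tau_+/\tau_-$. Then (1) reads $(\lambda_+-\lambda_-)S\le\lambda_++\lambda_-$. Fix $k$, and for $q=0,\dots,k$ set
$$\tau_q=\tau_+-\tfrac qk(\tau_+-\tau_-),\qquad\lambda_q=\varphi^{-1}(\tau_q).$$
Since $f$ and $\varphi$ are monotone and $k$ is arbitrary, it suffices to make all $|f(\lambda_q)-\tau_q|$ arbitrarily small.

Choose
$$0<\mu_0<\lambda_0<\mu_1<\lambda_1<\dots<\mu_k<\lambda_k<\mu_{k+1}.$$
As $\mu_k<\lambda_+$, we can take $\mu_0$ so close to $\lambda_0=\lambda_-$ that $(\mu_k-\mu_0)S<\mu_k+\mu_0$. For all sufficiently small $\delta\in(0,1)$ we then have
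$$(\mu-\lambda)S(1+3\delta)\le\mu+\lambda\qquad\text{whenever }\mu_0\le\lambda\le\mu\le\mu_k . \tag{11}$$

**2. A zigzag and a divergence-free field.** Put $\kappa=\sqrt{S^2-1}$. Choose smooth functions $Z,F,H$ on $\mathbb R$ as follows.

- $Z$ has period $1$ and satisfies $0\le Z\le1$, $|Z'|\le1$ and $Z'(0)=0$. Moreover, $|Z'|=1$ on an open set $G\subset(0,1)$ of measure at least $1-\delta$.
- $F$ is supported in $[-1,1]$ and satisfies $F'=1$ near $0$, $-\delta\le F'\le1$ and $\|F\|_\infty\|Z''\|_\infty\le\delta$. To obtain it, take a compactly supported $F_0$ with these slopes and put $F=\rho F_0(\cdot/\rho)$ with small $\rho$.
- $H$ is nondecreasing with limits $0$ and $1$, and $H'$ is supported where $F'=1$.

With $\omega(s,t)=t-2-\kappa Z(s)$ define
$$U=H(\omega),\qquad\Psi=Ss+\tfrac\kappa SZ'(s)F(\omega),\qquad h=(-\partial_t\Psi,\ \partial_s\Psi).$$
Write $DU=(\partial_sU,\partial_tU)$ and $e=(0,1)$. Detail 3 verifies these properties:

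- (a) $|h|\le S(1+\frac52\delta)$ everywhere.
- (b) For $t\notin[1,3+\kappa]$ we have $h=Se$ and $DU=0$.
- (c) If $s\in G$ and $DU\neq0$, then $h=DU/|DU|$.
- (d) $\int|DU|\,dt\le S$ for all $s$, with equality for $s\in G$.

**3. One panel.** Let $\ell$ be a large integer. All limits and $O$-terms below refer to $\ell\to\infty$ with the previous choices fixed. A panel has rows $1\le i\le\ell^2$ and columns $-\ell^3<j\le\ell^3$. Define a zigzag step, a straight step and a cutoff by
$$X^{\rm z}_{ij}=U(i/\ell,j/\ell),\qquad X^{\rm s}_{ij}=1_{\{j>0\}},\qquad\chi_j=\min\{1,\ 2-2|j|/\ell^3\}.$$
With $\Psi_{ij}=\ell\,\Psi(i/\ell,j/\ell)$, discretize $h$ by
$$h_{ij}=(\Psi_{i,j-1}-\Psi_{ij},\ \Psi_{ij}-\Psi_{i-1,j})=h(i/\ell,j/\ell)+O(1/\ell).$$
By (a), $|h_{ij}|\le S(1+3\delta)$ for large $\ell$.

The discrete divergence $h^1_{ij}-h^1_{i-1,j}+h^2_{ij}-h^2_{i,j-1}$ is zero. Also $h^1_{ij}=0$ for $i=0$ and $i=\ell^2$, because $Z'$ vanishes at the integers. Since $\chi_{\pm\ell^3}=0$, no boundary terms occur, and
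$$(\nabla^*(\chi h))_{ij}=-(\chi_j-\chi_{j-1})\,h^2_{i,j-1}=O(\ell^{-3}).$$
The same bound holds for $\nabla^*(\chi e)$.

Put $\hat h=h/\max\{1,|h|\}$. For $\mu\in[\mu_1,\mu_k]$ and $\lambda\in[\mu_0,\mu_{k+1}]$ define
$$\zeta^{\mu,\lambda}=\begin{cases}\chi\cdot\big(\mu\hat h+(\lambda-\mu)h\big)&\text{if }\lambda\le\mu,\\[2pt] \chi\cdot\big(\mu\hat h+(\lambda-\mu)e\big)&\text{if }\lambda\ge\mu.\end{cases}$$
We claim that $|\zeta^{\mu,\lambda}|\le\lambda$ at every pixel. This is clear if $\lambda\ge\mu$ or $|h|\le1$. In the remaining case the norm is at most $\big|\mu-(\mu-\lambda)|h|\big|$, which is at most $\lambda$ by (11).

Put $\varepsilon=\tau_-/(k\ell^2)$. The panel has $2\ell^5$ pixels, and the two steps differ on $O(\ell^3)$ of them. Hence
$$|\nabla^*(\zeta^{\mu,\lambda}-\zeta^{\mu,\mu})|^2=O(1/\ell),\qquad|\varepsilon X^{\rm z}-\varepsilon X^{\rm s}|^2=O(1/\ell). \tag{12}$$
In column $0$ we have $\chi=1$ and $\hat h=e$. Therefore
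$$\mathrm{TV}(\varepsilon X^{\rm s})=\frac{\tau_-}k,\qquad\langle\zeta^{\mu,\lambda},\varepsilon\nabla X^{\rm s}\rangle=\lambda\,\mathrm{TV}(\varepsilon X^{\rm s})\quad\text{for }\lambda\ge\mu. \tag{13}$$

For the zigzag, $(\nabla X^{\rm z})_{ij}=\ell^{-1}DU(i/\ell,j/\ell)+O(\ell^{-2})$. This includes the last row, where $Z'=0$. The gradient is supported in $O(\ell)$ columns, in which $\chi=1$. Summing over the $\ell$ periods and passing from Riemann sums to integrals gives, for $\lambda\le\mu$,
$$\ell^{-2}\,\mathrm{TV}(X^{\rm z})\to\int_0^1\!\!\int|DU|\,dt\,ds,\qquad
\ell^{-2}\langle\zeta^{\mu,\lambda},\nabla X^{\rm z}\rangle\to\int_0^1\!\!\int\langle\mu\hat h+(\lambda-\mu)h,DU\rangle\,dt\,ds .$$
By (c), the last integrand equals $\lambda|DU|$ for $s\in G$. Elsewhere it is at least $-\lambda|DU|$. With (d) we obtain, for $\lambda\le\mu$,
$$\Big|\mathrm{TV}(\varepsilon X^{\rm z})-\frac{\tau_+}k\Big|\le\frac{\delta\tau_+}k+o(1),\qquad
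\lambda\,\mathrm{TV}(\varepsilon X^{\rm z})-\langle\zeta^{\mu,\lambda},\varepsilon\nabla X^{\rm z}\rangle\le\frac{2\lambda\delta\tau_+}k+o(1). \tag{14}$$

**4. The image.** Let $\Omega$ consist of $k$ panels side by side. Let $X_m^{\rm s}$ and $X_m^{\rm z}$ be the steps of panel $m$, extended by $0$ to the left and by $1$ to the right. Let $\zeta^\lambda$ be the field that equals $\zeta^{\mu_m,\lambda}$ on panel $m$, and let $\bar\zeta$ equal $\zeta^{\mu_m,\mu_m}$ there. Define
$$b=\varepsilon\sum_{m=1}^kX_m^{\rm s}+\nabla^*\bar\zeta,\qquad x^q=\varepsilon\sum_{m\le q}X_m^{\rm s}+\varepsilon\sum_{m>q}X_m^{\rm z}.$$
The gradients of the summands of $x^q$ have disjoint supports. By (13) and (14),
$$|\mathrm{TV}(x^q)-\tau_q|\le\delta\tau_++o(1).$$

Let $\lambda\in\{\mu_q,\mu_{q+1}\}$. Then $\lambda\ge\mu_m$ for $m\le q$, and $\lambda\le\mu_m$ for $m>q$. Since $|\zeta^\lambda|\le\lambda$ pointwise, part 1 of Lemma 2.3 applies with $y=\nabla^*\zeta^\lambda$. Together with (12)–(14) it yields
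$$P_\lambda(x^q)-V(\lambda)\le2\lambda\delta\tau_++o(1).$$
Part 2 of that lemma now gives $|f(\lambda_q)-\tau_q|\le C\delta+o(1)$, where $C$ depends on neither $\delta$ nor $\ell$. Choose first $\delta$ small and then $\ell$ large. ∎

**Corollary 5.2.** *For every $C\in[1,\sqrt2)$, inequality (10) fails for some TV denoising curve on a rectangle. For asymmetric norms it can fail for every $C\in[1,2)$.*

*Proof.* Consider the window $[1,R]^2$, and put $m=C(1+R)/2$. If $m<R$, there is a piecewise affine profile with $\varphi(m)>m$. It violates (10) for $\lambda=1$, $\mu=R$ and $\vartheta=\frac12$, and so does every sufficiently close function.

For $R=1+\sqrt2$ the window is small, and $m<R$ means $C<\sqrt2$. Apply Theorem 5.1. For the second claim take $R$ large and apply part 1 of Theorem 4.2. ∎

### 5.2 Volume images

**Theorem 5.3.** *Every norm curve is a uniform limit on $[0,\infty)$ of curves of TV denoising on finite subsets of $\mathbb Z^3$.*

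Thus any property that holds for all these TV curves and survives uniform limits holds for every $A$, $L$ and norm. The main step of the proof lets vectors act as linear functions on a sphere, and joins each point of the sphere to its mirror images. This pairing resembles Stein's exchangeable pairs [12].

*Proof.* We approximate three times, each time using part 3 of Lemma 2.3.

**1. From a norm to a sum of absolute values.** Let the model be reduced, and put $c=f(0)$. Choose a dense sequence $\lambda_0=0,\lambda_1,\lambda_2,\dots$ in $[0,d)$. Let $U_k$ be the matrix with columns $x_{\lambda_j}/f(\lambda_j)$, $0\le j\le k$. Consider
$$V_k(\lambda)=\min_{\alpha\in\mathbb R^{k+1}}\ \tfrac12|U_k\alpha-b|^2+\tfrac1{2k^2}|\alpha-ce_0|^2+\lambda\|\alpha\|_1 .$$
Since $\gamma$ is a norm, $\gamma(U_k\alpha)\le\|\alpha\|_1$, and so $V_k\ge V$. Testing with $\alpha=f(\lambda_j)e_j$ and using continuity of the path gives
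$$\limsup_kV_k(\lambda)\le\inf_jP_\lambda(x_{\lambda_j})=V(\lambda).$$
For $\lambda=0$ the unique minimizer is $ce_0$, so $f_k(0)=c$.

The matrix of this least squares problem is injective. After a linear change of variables it is therefore a reduced model whose norm has the form
$$\gamma(x)=\sum_j|\langle v_j,x\rangle|,\qquad v_j\ne0 .$$
It suffices to treat such models.

**2. From a sum of absolute values to a multigraph.** Let the model live on $\mathbb R^n$. Let $\sigma$ be the uniform probability measure on the sphere of radius $\sqrt n$, so that $\int\langle x,\omega\rangle^2d\sigma(\omega)=|x|^2$. It is invariant under the reflections
$$R_j\omega=\omega-2\langle v_j,\omega\rangle v_j/|v_j|^2 .$$
Choose points $\omega_1,\dots,\omega_N$ on the sphere whose empirical measures converge weakly to $\sigma$ as $N\to\infty$. The same then holds for their images under $R_j$.

On a compact space, weak convergence implies convergence in the Wasserstein distance. Between two uniform measures on $N$ points, some optimal transport plan is a permutation. For both facts see [13]. So there are permutations $\pi_j$ with
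$$\frac1N\sum_i|\omega_{\pi_j(i)}-R_j\omega_i|\to0 . \tag{15}$$
Since $R_j$ is an isometric involution, (15) also holds for $\pi_j^{-1}$.

Put $m_{ij}=\lceil\frac N2|\langle v_j,\omega_i\rangle|\rceil$. For $x\in\mathbb R^n$ and $X\in\mathbb R^N$ define
$$Ex=(\langle x,\omega_i\rangle)_i,\qquad T(X)=\frac1N\sum_{i,j}m_{ij}|X_i-X_{\pi_j(i)}| .$$
Then $N^{-1}\langle Ex,Ex'\rangle\to\langle x,x'\rangle$. By (15),
$$\frac{T(Ex)}N\to\sum_j\frac{|\langle v_j,x\rangle|}{|v_j|^2}\int\langle v_j,\omega\rangle^2\,d\sigma=\gamma(x).$$
Let $V_N,f_N$ belong to denoising $Eb$ with the penalizer $T$. Testing with $Ex_\lambda$ gives $\limsup V_N(\lambda)/N\le V(\lambda)$. Also $f_N(0)/N\to f(0)$.

For the lower bound write $y_\lambda=\lambda\sum_jz_jv_j$ with $|z_j|\le1$. For every $X$,
$$\lambda T(X)\ge\frac\lambda2\sum_{i,j}z_j\langle v_j,\omega_i\rangle(X_i-X_{\pi_j(i)})=\langle Y,X\rangle,
\qquad Y_i:=\frac\lambda2\sum_jz_j\langle v_j,\omega_i-\omega_{\pi_j^{-1}(i)}\rangle .$$
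We have $\langle v_j,R_j\omega\rangle=-\langle v_j,\omega\rangle$, and all entries are bounded. Hence (15) gives $N^{-1}|Y-Ey_\lambda|^2\to0$. By part 1 of Lemma 2.3,
$$\liminf V_N(\lambda)/N\ge\langle y_\lambda,b\rangle-\tfrac12|y_\lambda|^2=V(\lambda).$$
So $f_N/N\to f$ uniformly.

Let $\Gamma$ be the multigraph with $m_{ij}$ edges between $i$ and $\pi_j(i)$ for each pair $(i,j)$, loops omitted. Its penalizer $T_\Gamma(X)=\sum_{\text{edges }ii'}|X_i-X_{i'}|$ equals $NT(X)$. With the data $B=N\,Eb$, its curve is $f_\Gamma=N^2f_N$. It remains to approximate $N^{-3}f_\Gamma$ for fixed $N$.

**3. From a multigraph to a subset of $\mathbb Z^3$.** Number the edges $e=1,\dots,K$, and let $\ell\ge2K$. Represent vertex $i$ by the cube
$$C_i=\{1,\dots,\ell\}^3+(2i\ell,0,0).$$
Represent an edge $e$ with endpoints $i<i'$ by a bridge. It consists of the two feet $(2i\ell+1,2e,\ell+1)$ and $(2i'\ell+1,2e,\ell+1)$ and the voxels $(t,2e,\ell+2)$ with $2i\ell+1\le t\le2i'\ell+1$. Different bridges are not adjacent, and a bridge touches the cubes only below its feet. Let $\Omega$ be the union of all cubes and bridges.

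For $X\in\mathbb R^N$ let $\hat X$ equal $\ell^{-3}X_i$ on $C_i$. On the bridge above, let it equal $\ell^{-3}X_i$ on the first foot and $\ell^{-3}X_{i'}$ elsewhere. The bridges have $O(\ell)$ voxels, so
$$\ell^3\,\mathrm{TV}(\hat X)=T_\Gamma(X),\qquad\ell^3|\hat X|^2\to|X|^2\quad(\ell\to\infty).$$
For TV denoising of $\hat B$ this gives $\limsup\ell^3V_\Omega\le V_\Gamma$ and $\ell^3f_\Omega(0)=f_\Gamma(0)$.

For the lower bound, the optimal residual $y$ on $\Gamma$ is the net inflow of a flow that carries at most $\lambda$ on each edge. Send the same amounts over the bridges. Spread each arriving amount evenly over its cube: first along the vertical line below the foot, then along the first axis, then along the second. Collect each departing amount in the reverse way.

Different bridges use different vertical lines. Each horizontal edge of a cube carries at most $\lambda K/\ell$. Each bridge voxel has at most one forward neighbor in $\Omega$. The resulting field $\zeta$ therefore satisfies $|\zeta|\le\lambda(1+2K/\ell)$ at every voxel. Its net inflow $\nabla^*\zeta$ equals $\ell^{-3}y_i$ on $C_i$ and $0$ on the bridges. Applying part 1 of Lemma 2.3 to $\nabla^*\zeta/(1+2K/\ell)$ gives
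$$\liminf\ell^3V_\Omega(\lambda)\ge\langle y,B\rangle-\tfrac12|y|^2=V_\Gamma(\lambda).$$

Hence $\ell^3f_\Omega\to f_\Gamma$ uniformly. Finally, take $\lfloor\ell^3/N^3\rfloor$ mutually non-adjacent translates of $\Omega$, each with the same data. Their curves add up, and the sum tends to $N^{-3}f_\Gamma$. ∎

## Appendix: Elaborated details

**Detail 1.** *The formulas (4).* From (2) we have $a'=-2f$ and $r'=-2\lambda f'$. Therefore
$$(\beta\cos\theta)'=\Big(\frac{a+\lambda f}{\sqrt a}\Big)'=\frac{\lambda f'-f}{\sqrt a}+\frac{(a+\lambda f)f}{a^{3/2}},\qquad
(\beta\cos\psi)'=\Big(\frac{r+\lambda f}{\sqrt r}\Big)'=\frac{f-\lambda f'}{\sqrt r}+\frac{(r+\lambda f)\lambda f'}{r^{3/2}} .$$
These simplify to the first two formulas. The third follows from $|p|^2=r/\lambda^2$. All three functions are locally Lipschitz on $(0,d)$, so the signs of their derivatives give monotonicity.

**Detail 2.** *The extension in Theorem 4.2 satisfies (3).* We have $r=T\lambda^2$ on $[0,\lambda_-]$ and $a=Tf^2$ on $[\lambda_+,d]$. These are the two claimed equalities. The remaining bounds hold for large $T$:

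- On $[\lambda_-,\lambda_+]$ we have $r\ge T\lambda_-^2$ and $a\ge T\tau_-^2$. So the lower bound in (3) tends to $0$ and the upper bound to $\infty$, uniformly as $T\to\infty$.
- On $[0,\lambda_-]$ we have $Ta=f^2-\tau_+^2+Ta(\lambda_-)$. This is at least $f^2$ once $T\tau_-\ge\tau_+$.
- On $[\lambda_+,d]$ we have $Tr=\lambda^2-\lambda_+^2+Tr(\lambda_+)$. This is at least $\lambda^2$ once $T\lambda_-\ge\lambda_+$.

**Detail 3.** *Properties (a)–(d) in Theorem 5.1.* With $F,F',H'$ evaluated at $\omega$,
$$DU=H'\cdot(-\kappa Z',1),\qquad h=\Big(-\frac\kappa SZ'F',\ \ S-\frac{\kappa^2}SZ'^2F'\Big)+\Big(0,\ \frac\kappa SZ''F\Big).$$
Since $1+\kappa^2Z'^2\le S^2$, the squared norm of the first vector is at most
$$S^2-\kappa^2Z'^2F'(2-F')\le S^2(1+3\delta).$$
The second vector has norm at most $\delta\le S\delta$. This gives (a).

For $t\notin[1,3+\kappa]$ we have $|\omega|>1$, which gives (b).

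If $s\in G$ and $H'\ne0$, then $Z'^2=F'=1$ and $Z''=0$. So $h=(-\kappa Z',1)/S$, which gives (c).

Finally, $\int|DU|\,dt=\sqrt{1+\kappa^2Z'^2}$, which gives (d).
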